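# On the Role of Sequence Length in Stochastic Conditional Gradient Methods: A Minimax Law for Next-Token Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-budget analyses of stochastic conditional gradient (SCG) methods see the batch size $B$ and the sequence length $S$ only through the product $BS$. We separate the two for the next-token cross-entropy loss, allowing arbitrary dependence within a sequence. Under smoothness and a Kurdyka–Łojasiewicz (KL) condition, we determine the numbers of steps and of tokens needed to reach a given loss, up to constant factors, in an explicit parameter range. Momentum SCG attains both. The lower bound holds in the Euclidean, sign and spectral geometries, for all black-box algorithms. These may reuse and select data, vary the sequence length, and query derivatives of any order.

The resulting law has a critical sequence length, inversely proportional to the excess of the loss over the entropy. For a well-specified $\mu$-KL model and $T$ tokens, the rule $BS\asymp T^{2/3}$ is correct up to $S\asymp T^{1/3}$ and fails beyond it. For longer sequences the critical batch size follows a square-root law that depends on neither the KL constant nor the KL exponent.

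## 1 Introduction

A language model trained on $T$ tokens, in batches of $B$ sequences of length $S$, receives $K=T/(BS)$ updates. Islamov et al. (2026) analyze momentum SCG, the method behind Scion (Pethick et al., 2025a), in these terms. From an upper bound under a $\mu$-KL condition they derive the batch–sequence–token (BST) rule $BS\asymp T^{2/3}$, with error $T^{-1/3}$.

Their analysis assumes that the gradient variance is $\sigma_\star^2/(BS)$, as it would be for independent tokens. One long document is then as good as many short ones, and the theory cannot say how to split the product. Text, however, has long-range dependence. This leads to our question: *when can sequence length replace batch size, and what can any training algorithm achieve when it cannot?*

Let $\delta$ bound the gap between the best loss of the model and the entropy of the data. In the $\mu$-KL setting, and suppressing problem constants, we show that the minimax optimization error is

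$$
\max\Big\{\frac{BS}{T},\ \Big(\frac{1+\delta S}{T}\Big)^{1/3},\ \Big(\frac ST\Big)^{1/2}\Big\}.
$$

For $\delta=0$, the three terms express a shortage of steps, of tokens and of independent sequences.

We make three contributions.

- **A variance law without mixing.** For every data distribution, dependence between tokens adds to the gradient variance at most a multiple of the excess loss (Lemma 1). This gives convergence guarantees for SCG at every $B$ and $S$ (Theorem 1).
- **A matching lower bound for black-box training.** We construct autoregressive models with uniformly bounded token gradients on which no algorithm improves either the number of steps or the number of tokens (Theorem 2). The models are well specified when $\delta=0$.
- **Separate rules for $B$ and $S$.** We obtain the critical sequence length, the split $B\asymp S\asymp K\asymp T^{1/3}$ of the BST rule, and a crossover of the critical batch exponent from $1/2$ to $2/3$ (Section 5).

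## 2 Related Works

**Batch size and sequence length.** Islamov et al. (2026) and Shulgin et al. (2026) derive scaling rules by optimizing upper bounds. They obtain batch exponents $2/3$ for the KL loss and $1/2$ for stationarity, respectively. Guha (2026) observes that correlation within documents stops longer sequences from reducing gradient noise beyond a *critical sequence length*, defined as a ratio of variance components. We adopt the name. That work studies gradient noise only. We relate the threshold to the loss and prove that it limits every algorithm.

**Dependent data.** Optimization guarantees for dependent samples usually involve a mixing time (Duchi et al., 2012; Beznosikov et al., 2023). Statistical guarantees without mixing are known for many independent trajectories (Tu et al., 2024; Foster et al., 2024). Lemma 1 combines Pinsker's inequality with the classical fact that the scores of a correct model are martingale differences (Billingsley, 1961). The resulting bound has the form studied by Khaled and Richtárik (2023).

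**Lower bounds.** The closest result is due to Masiha et al. (2026). They prove that the KL rates of Fatkhullin et al. (2022) are optimal for Euclidean, gradient-only oracles with bounded variance. Ou and Wang (2026) treat heavy tails under the Polyak–Łojasiewicz condition. Zhang and Lin (2026) and Hübler et al. (2026) treat stationarity in the spectral norm.

These results do not involve sequences, and they choose the noise freely subject to a moment bound. Here the objective and the noise must come from the same likelihood, and the algorithm sees both the data and the Jacobians.

Our construction builds on the chains of Carmon et al. (2020), and on the progress arguments and random relabeling of Arjevani et al. (2023). Hiding each link of a chain in a block of coordinates also appears in the finite-sum chain of Peng et al., as described by Zhou and Niu (2026, Appendix F.2).

## 3 Problem Formulation and Assumptions

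Let $\mathcal V$ be a finite vocabulary, and let $\mathcal D$ be any distribution on $\mathcal V^S$. A model assigns positive probabilities $p_x(\cdot\mid\xi_{<s})$ that are differentiable in $x\in\mathcal X$. We minimize

$$
f(x)=\mathbb E_{\xi\sim\mathcal D}\Big[-\frac1S\sum_{s=1}^S\log p_x(\xi_s\mid\xi_{<s})\Big].
$$

Let $g(x;\xi)$ be the gradient of the bracket, and let $H$ be the entropy of $\mathcal D$ divided by $S$. Put $f^\star=\inf f$ and $\Delta=f(x_0)-f^\star$. The finite-dimensional space $\mathcal X$ has a Euclidean norm $\|\cdot\|_2$ and a second norm $\|\cdot\|$ with dual $\|\cdot\|_*$.

**(A1)** $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ for all $x,x'$.

**(A2)** $\|w\|_*\le\rho\|w\|_2$ for all $w$.

**(A3)** For some $\theta>1/2$, we have $\|\nabla f(x)\|_*\ge\mu(f(x)-f^\star)^\theta$ whenever $f(x)-f^\star\le2\Delta$.

The case $\theta=1$ is the $\mu$-KL condition. Some localization is necessary, since its global version and (A1) force $f$ to be constant (Masiha et al., 2026, Theorem 2.1).

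We replace the variance assumption by a Lipschitz condition on the model.

**(A4)** For all $x$, all strings $\xi,\omega\in\mathcal V^S$, all positions $s$ and all $\|w\|_2=1$,

$$
\|\nabla\log p_x(\omega_s\mid\xi_{<s})\|_2\le G,\qquad \frac1S\sum_{s=1}^S\langle w,\nabla\log p_x(\omega_s\mid\xi_{<s})\rangle^2\le\Lambda^2 .
$$

**(A5)** $f^\star-H\le\delta$.

The constant $G$ measures the sensitivity of one prediction. The constant $\Lambda$ measures how much a single direction can move all predictions in a sequence. Each inequality in (A4) implies a version of the other, so we assume $\Lambda^2\le G^2\le S\Lambda^2$ without loss of generality. An *instance* is a pair $(\mathcal D,p)$ satisfying (A1)–(A5).

**Black-box algorithms.** An algorithm knows all constants, including $\Delta$. It receives for free a corpus of $M$ independent sequences, where $M$ is any finite number.

A query consists of a point $x$ and any string $\xi$ of length $s\in\{1,\dots,S\}$, and it costs $s$ tokens. It returns $p_x(\cdot\mid\xi_{<s'})$ for every $s'\le s$, together with all derivatives in $x$ that exist. In each round, the algorithm submits a list of queries chosen from its earlier observations and its own randomness. It may output any point.

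This covers batch and length schedules, multiple epochs, variance reduction, data selection, and second-order preconditioning.

> **Algorithm 1: Momentum SCG with short steps**
>
> **Input:** $x_0$, batch size $B$, momentum $\alpha\in(0,1]$, radius $\eta$.
>
> Let $m_0$ be the average of $\lceil1/\alpha\rceil$ independent batch gradients at $x_0$. For $k=0,\dots,K-1$:
> 1. Let $g_k$ be the average of $g(x_k;\xi)$ over $B$ fresh sequences.
> 2. Set $m_{k+1}=(1-\alpha)m_k+\alpha g_k$.
> 3. Choose $d_{k+1}\in\arg\min_{\|d\|\le1}\langle m_{k+1},d\rangle$.
> 4. Set $x_{k+1}=(1-\beta_k)x_k+\beta_k\eta d_{k+1}$, where $\beta_k=\alpha\|m_{k+1}\|_*/(30L\eta)$.

This is the iteration of Islamov et al. (2026) with two changes: a warm start for the momentum, and a version of the Frank–Wolfe short step (see also Pethick et al., 2025b).

## 4 Theoretical Analysis

We first quantify the effect of dependence on the gradient noise.

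**Lemma 1 (Variance law).** Let (A4) hold. Put $\ell_s=-\nabla\log p_x(\xi_s\mid\xi_{<s})$, $\bar\ell_s=\mathbb E[\ell_s\mid\xi_{<s}]$ and $\sigma^2(x)=\frac1S\sum_s\mathbb E\|\ell_s-\bar\ell_s\|_2^2\le G^2$. Then

$$
\Big|\big(\mathbb E\|g(x;\xi)-\nabla f(x)\|_2^2\big)^{1/2}-\frac{\sigma(x)}{\sqrt S}\Big|\le\Lambda\sqrt{2(f(x)-H)} .
$$

In particular, a batch gradient has variance at most $\dfrac{2G^2}{BS}+\dfrac{4\Lambda^2(f(x)-H)}{B}$.

*Proof.* Write $g=\frac1S\sum_s(\ell_s-\bar\ell_s)+A$ with $A=\frac1S\sum_s\bar\ell_s$. The first sum consists of martingale differences, so its second moment is $\sigma^2(x)/S$.

Let $p_s$ and $\mathcal D_s$ be the conditional laws of the next token under the model and the data. Since $\sum_\omega p_s(\omega)\nabla\log p_s(\omega)=0$,

$$
\bar\ell_s=\sum_{\omega\in\mathcal V}(p_s(\omega)-\mathcal D_s(\omega))\nabla\log p_s(\omega).
$$

For a unit vector $w$, Cauchy–Schwarz, (A4) and Pinsker's inequality give

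$$
\langle w,A\rangle\le\frac1S\sum_s\|p_s-\mathcal D_s\|_1\max_\omega|\langle w,\nabla\log p_s(\omega)\rangle|\le\Lambda\Big(\frac2S\sum_s D_{\rm KL}(\mathcal D_s\|p_s)\Big)^{1/2}.
$$

By the chain rule for relative entropy, $\mathbb E\|A\|_2^2\le2\Lambda^2(f(x)-H)$. Since $\mathbb EA=\nabla f(x)$, the triangle inequality in $L^2$ finishes the proof. ∎

Thus the $1/(BS)$ variance law holds whenever the model predicts well enough, however long the memory of the data.

For a target error $\varepsilon$, define

$$
K_\varepsilon=\frac{L}{\mu^2\varepsilon^{2\theta-1}},\qquad B_\varepsilon=\frac{\rho^2}{\mu^2\varepsilon^{2\theta}}\Big(\frac{G^2}{S}+\Lambda^2(\varepsilon+\delta)\Big),\qquad T_\varepsilon=K_\varepsilon B_\varepsilon S. \tag{1}
$$

**Theorem 1 (Upper bound).** There are $c,C>0$, depending only on $\theta$, with the following property. Let (A1)–(A5) hold, let $0<\varepsilon\le\Delta$ and $B\ge1$, and choose

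$$
\alpha=\min\{1,cB/B_\varepsilon\},\qquad K=\lceil CK_\varepsilon/\alpha\rceil,\qquad\eta\ge2\|x_0\|+4\sqrt{\alpha K\Delta/L}.
$$

Then Algorithm 1 satisfies $f(x_K)-f^\star\le\varepsilon$ with probability at least $9/10$. Including the warm start, it uses $O\big(K_\varepsilon+T_\varepsilon/(BS)\big)$ batches.

The proof is in Appendix A. For the converse, call a subspace of $\mathcal X$ *$c_E$-regular* if $\|w\|_*\ge c_E\rho\|w\|_2$ on it.

**Theorem 2 (Lower bound).** There are $c,C>0$, depending only on $\theta$ and $c_E$, with the following property. Let $x_0=0$, $S\ge2$, $T\geq 1$, $0\le\delta\le1$, $0<\varepsilon\le c$ and $K_\varepsilon\ge C$. Suppose that

$$
L\le\rho^2\Lambda^2,\qquad L\log(TK_\varepsilon)\le\rho^2G^2, \tag{2}
$$

and that $\mathcal X$ has a $c_E$-regular subspace of dimension at least $CK_\varepsilon\rho^2G^2/L$.

For every corpus size $M$ there is a finite vocabulary such that the following holds. If a black-box algorithm uses at most $K$ rounds and $T$ tokens, where

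$$
K\le cK_\varepsilon\qquad\text{or}\qquad T\le cT_\varepsilon,
$$

then on some instance with $\Delta=2\varepsilon$ its output has error greater than $\varepsilon$ with probability at least $4/5$.

**Remark 1 (Geometry).** Let $\bar\rho$ be the mean of $\|\cdot\|_*$ on the Euclidean unit sphere. The Dvoretzky–Milman theorem gives a subspace of dimension $\lfloor c(\bar\rho/\rho)^2\dim\mathcal X\rfloor$ on which $\|w\|_*\ge\bar\rho\|w\|_2/2$ (Figiel et al., 1977). For the Euclidean, $\ell_1$ and nuclear norms, with the best $\rho$, we have $\bar\rho\asymp\rho$. Hence $c_E$ is an absolute constant for normalized, sign and spectral updates.

For Scion's maximum over layers, $\rho^2=\sum_l\rho_l^2$. If $J_l$ are isometries into regular subspaces of the layers, then $w\mapsto(\rho_lJ_lw/\rho)_l$ is an isometry onto a regular subspace. The theorem therefore applies once the layers are large enough.

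**Remark 2 (Condition (2)).** By (A4), the Gauss–Newton curvature of the model is at most $\rho^2\Lambda^2$. The first inequality asks the same of $L$. If (2) fails, the theorem can be applied with a smaller $L$, because this only shrinks the class of instances. With all constants fixed and $T\to\infty$, this loses at most a logarithmic factor.

The proof of Theorem 2 is in Appendix B. The hard model has about $K_\varepsilon$ parameter blocks, each with a hidden key, and a block becomes active only after the earlier keys are found. Each document contains a few topics, and the tokens of a topic share a hidden bias. The Jacobian reveals one coordinate of the active key per topic, multiplied by a random sign that is weakly correlated with this bias. Once a topic is long enough to reveal its bias, its remaining tokens add nothing. Different blocks use independent signs, which makes data reuse unhelpful.

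**Corollary 1 (Minimax BST law).** Let $\theta=1$ and $K=T/(BS)$, and put

$$
\bar\varepsilon=\max\Big\{\frac{LBS}{\mu^2T},\ \Big(\frac{L\rho^2(G^2+\Lambda^2\delta S)}{\mu^4T}\Big)^{1/3},\ \Big(\frac{L\rho^2\Lambda^2S}{\mu^4T}\Big)^{1/2}\Big\}. \tag{3}
$$

Algorithm 1 reaches error $C\bar\varepsilon$ with probability at least $9/10$ within $K$ batches, where we return $x_0$ if $\Delta\le C\bar\varepsilon$. If the hypotheses of Theorem 2 hold at $\varepsilon=c\bar\varepsilon$, then no algorithm with $K$ rounds and $T$ tokens reaches error $c\bar\varepsilon$ with probability above $1/5$ on all instances.

*Proof.* At $\varepsilon=\bar\varepsilon$, the quantity $\max\{K_\varepsilon/K,T_\varepsilon/T\}$ lies in $[1,2]$. Multiplying $\varepsilon$ by $t\ge1$ divides it by at least $t$. Apply Theorems 1 and 2. ∎

For $\delta=0$, the first two terms of (3) are those of Islamov et al. (2026), with $\sigma_\star=G$ and no logarithms. Their small-batch term is removed by the warm start. The last term of (3) and the dependence on $\delta S$ are new.

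## 5 Strategies for Hyperparameter Choice

Given a budget $T$, let $\varepsilon$ solve $T_\varepsilon=T$. By Theorems 1 and 2, this is the best error up to constants, and $B_\varepsilon$ is the largest batch size that attains it. When comparing different lengths, we hold the problem constants fixed.

### 5.1 Choosing the Sequence Length

Equation (1) can be written as

$$
T_\varepsilon=\frac{L\rho^2G^2}{\mu^4\varepsilon^{4\theta-1}}\Big(1+\frac{S}{S_\varepsilon}\Big),\qquad S_\varepsilon=\frac{G^2}{\Lambda^2(\varepsilon+\delta)}.
$$

Below $S_\varepsilon$, length and batch size are interchangeable. Above it, the token cost grows linearly in $S$. For $\theta=1$ and $\delta=0$, the longest sequences and largest batches that preserve the error $T^{-1/3}$ satisfy

$$
\boxed{\,S\asymp T^{1/3},\qquad B\asymp T^{1/3},\qquad K\asymp T^{1/3},\qquad\alpha\asymp1.\,}
$$

For $\delta>0$, the critical length saturates at $G^2/(\Lambda^2\delta)$. A model that fits the data better can use longer sequences efficiently.

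### 5.2 Choosing the Batch Size

Eliminating $\mu$ from (1) gives

$$
B_\varepsilon=\rho\Lambda\sqrt{\frac{T}{LS}}\ \Big(1+\frac{\delta+G^2/(\Lambda^2S)}{\varepsilon}\Big)^{1/2}.
$$

At fixed $S$ there are two regimes.

1. While $\varepsilon\ge\delta+G^2/(\Lambda^2S)$, the critical batch size is of order $\rho\Lambda\sqrt{T/(LS)}$, for every $\mu$ and $\theta$.
2. For larger budgets it grows as $T^{2\theta/(4\theta-1)}$, which is $T^{2/3}$ when $\theta=1$.

The first regime is consistent with the exponents near $1/2$ measured by Zhang et al. (2024) and Bergsma et al. (2025).

### 5.3 Accounting for the Value of Context

Longer sequences also lower the entropy. Suppose that $H$ exceeds its large-$S$ limit by an amount of order $S^{-p}$ with $0<p\le1$, a power law of the kind studied by Cagnetta et al. (2026). For $\theta=1$ and $\delta=0$, minimizing the sum of this penalty and (3) gives

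$$
S\asymp T^{1/(1+2p)},\qquad B_\varepsilon\asymp K_\varepsilon\asymp T^{p/(1+2p)}.
$$

The rule $BS\asymp T^{2/3}$ is the endpoint $p=1$.

## 6 Conclusion

We determined the step and token complexity of next-token training under a KL condition, with no assumption on the dependence between tokens. The excess of the loss over the entropy controls how far sequence length can replace batch size. Momentum SCG is minimax optimal on both sides of this threshold.

## Limitations and Future Work

The results are worst-case statements, and we report no experiments. The hard models are not transformers, their vocabulary grows with the corpus and the budget, and their initial gap is $2\varepsilon$.

Only the population loss is assumed to be $L$-smooth. A uniform smoothness bound on each token loss could permit faster rates. The oracle charges for the whole prefix at every new parameter vector, so it excludes reuse of stale activations. The sharp dependence on $L$ outside (2) remains open.

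# Appendix

Throughout, $g_\varepsilon=\mu\varepsilon^\theta$, so that $K_\varepsilon=L\varepsilon/g_\varepsilon^2$. Other notation is local to each section.

## A Convergence Proof for SCG

Write $\gamma=\alpha/(30L)$, $\Delta_k=f(x_k)-f^\star$ and $M_k=\|m_{k+1}\|_*$. Let $\mathbb E_k$ condition on everything drawn before $g_k$.

Smoothness gives $\|\nabla f(x_0)\|_*^2\le2L\Delta$. Together with (A3) and $\varepsilon\le\Delta$, this yields

$$
\mu^2\Delta^{2\theta-1}\le2L,\qquad K_\varepsilon\ge1/2. \tag{4}
$$

As in Cutkosky and Mehta (2020), split the momentum error into noise and lag. Let $n_0=m_0-\nabla f(x_0)$, $b_0=0$, and

$$
n_{k+1}=(1-\alpha)n_k+\alpha(g_k-\nabla f(x_k)),\qquad b_{k+1}=(1-\alpha)\big(b_k+\nabla f(x_k)-\nabla f(x_{k+1})\big).
$$

By induction, $m_{k+1}-\nabla f(x_k)=n_{k+1}+b_k$. Define

$$
U_k=\Delta_k+\frac{2}{3L}\big(\|b_k\|_*^2+\rho^2\|n_k\|_2^2\big),\qquad\Xi_k=\frac{2\rho^2}{3L}\|n_k\|_2^2+10\gamma\rho^2\sum_{j=1}^k\|n_j\|_2^2 .
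$$

**Lemma A.1.** If $\|x_k\|\le\eta/2$, then $\|x_{k+1}-x_k\|\le\frac32\gamma M_k$ and

$$
U_{k+1}-U_k\le-\frac\gamma{16}\big(\|\nabla f(x_k)\|_*^2+M_k^2\big)-10\gamma\|b_k\|_*^2+\Xi_{k+1}-\Xi_k .
$$

*Proof.* The step equals $\gamma M_k(d_{k+1}-x_k/\eta)$. Its norm is at most $\frac32\gamma M_k$, and its inner product with $m_{k+1}$ is at most $-\frac\gamma2M_k^2$. With $E=\|n_{k+1}+b_k\|_*$, smoothness and Young's inequality give

$$
\Delta_{k+1}-\Delta_k\le-\tfrac\gamma2M_k^2+\tfrac32\gamma M_kE+\tfrac98L\gamma^2M_k^2\le-\tfrac\gamma4M_k^2+\tfrac92\gamma E^2 .
$$

Using $\|\nabla f(x_k)\|_*^2\le2M_k^2+2E^2$ and (A2), we obtain

$$
\Delta_{k+1}-\Delta_k\le-\tfrac\gamma{16}\|\nabla f(x_k)\|_*^2-\tfrac\gamma8M_k^2+10\gamma\|b_k\|_*^2+10\gamma\rho^2\|n_{k+1}\|_2^2 .
$$

Also $\|b_{k+1}\|_*\le(1-\alpha)\|b_k\|_*+\alpha M_k/20$. By convexity,

$$
\|b_{k+1}\|_*^2\le(1-\alpha)\|b_k\|_*^2+\alpha M_k^2/400 .
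$$

Multiply this by $2/(3L)=20\gamma/\alpha$ and add it to the previous display. The claim follows from $\frac18-\frac1{20}\ge\frac1{16}$. ∎

**Proof of Theorem 1.** We fix $C\geq1$ below, and then take $c$ small enough.

*Step 1: localization.* Let $\tau=\min\{k:\Xi_k>\Delta\}$. For $k<\tau$ with $k\le K$, we claim that

$$
U_k+\frac\gamma{16}\sum_{j<k}M_j^2\le\Delta+\Xi_k\le2\Delta,\qquad\|x_k\|\le\eta/2 .
$$

This follows by induction. Summing Lemma A.1 over the earlier steps gives the first statement. Cauchy–Schwarz then gives $\|x_k\|\le\|x_0\|+\frac32\sqrt{32\gamma K\Delta}\le\eta/2$.

*Step 2: drift.* Let $v_k$ be the conditional variance of $g_k$. Lemma 1, the choice of $\alpha$, and the inequality $t\le1+t^{2\theta}$ give

$$
\alpha\rho^2v_k\le4c\,g_\varepsilon^2(1+\Delta_k/\varepsilon)\le8c\,(g_\varepsilon^2+\mu^2U_k^{2\theta}). \tag{5}
$$

Put $c'=240c$. Since $\mathbb E_k\|n_{k+1}\|_2^2\le(1-\alpha)\|n_k\|_2^2+\alpha^2v_k$,

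$$
\mathbb E_k\Xi_{k+1}-\Xi_k\le-10\gamma\rho^2\|n_k\|_2^2+c'\gamma(g_\varepsilon^2+\mu^2U_k^{2\theta}). \tag{6}
$$

On $\{k<\tau\}$, Lemma A.1 and (A3) now yield

$$
\mathbb E_kU_{k+1}\le U_k-\tfrac\gamma{16}\mu^2\Delta_k^{2\theta}-15\gamma L(U_k-\Delta_k)+c'\gamma(g_\varepsilon^2+\mu^2U_k^{2\theta}).
$$

One of $\Delta_k$ and $U_k-\Delta_k$ is at least $U_k/2$. Moreover, $\mu^2(U_k/2)^{2\theta}\le LU_k$ by (4). Let $c_0=4^{-\theta}/32$, require $c'\le c_0$, and put $u_k=\mathbb E[U_k\mathbf 1_{k<\tau}]$. Then

$$
u_{k+1}\le u_k-c_0\gamma\mu^2\,\mathbb E[U_k^{2\theta}\mathbf 1_{k<\tau}]+c'\gamma g_\varepsilon^2 . \tag{7}
$$

The choice of $K$ and (4) give $C\varepsilon/30\le\gamma Kg_\varepsilon^2\le C\varepsilon$.

*Step 3: the last iterate.* By Jensen's inequality, the expectation in (7) is at least $u_k^{2\theta}$. Require $c'\le c_040^{-2\theta}/2$.

Suppose that $u_k>\varepsilon/40$ for all $k\le K$. Then $u_{k+1}\le u_k-\frac12c_0\gamma\mu^2u_k^{2\theta}$. By convexity, $u_k^{1-2\theta}$ increases by at least $(2\theta-1)c_0\gamma\mu^2/2$ per step. Hence

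$$
u_K^{1-2\theta}\ge(2\theta-1)c_0C\varepsilon^{1-2\theta}/60,
$$

which is a contradiction for large $C=C(\theta)$.

So $u_k\le\varepsilon/40$ for some $k\le K$. By (7), $u_K\le\varepsilon/40+c'C\varepsilon\le\varepsilon/20$ for small $c$. Markov's inequality gives $\mathbb P(\tau>K,\ \Delta_K>\varepsilon)\le1/20$.

*Step 4: the exit probability.* The warm start gives $\mathbb E\|n_0\|_2^2\le\alpha v_0$. The first inequality in (5), together with (4), then gives $\mathbb E\Xi_0\le c'\Delta$. Summing (7),

$$
c_0\gamma\mu^2\sum_{k<K}\mathbb E[U_k^{2\theta}\mathbf 1_{k<\tau}]\le2\Delta+c'C\varepsilon .
$$

Summing (6) up to $\tau\wedge K$ therefore gives $\mathbb E\Xi_{\tau\wedge K}\le c'(1+2C+2/c_0)\Delta$. For small $c$, Markov's inequality yields $\mathbb P(\tau\le K)\le1/20$.

This proves the probability bound. By (4), the number of batches is $K+\lceil1/\alpha\rceil=O(K_\varepsilon+K_\varepsilon B_\varepsilon/B)$. ∎

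## B Lower Bound Proofs

In Sections B.1–B.3, the constants $c,C$ and those implied by $\asymp$ are absolute unless stated otherwise. Let $N=\lfloor c_2K_\varepsilon\rfloor$, where $c_2\le1/2$ is fixed in Lemma B.4. The hypothesis $K_\varepsilon\ge C$ lets us assume that $N$ exceeds any given constant. Put

$$
n=2N,\qquad r=\min\Big\{\Big\lceil\frac{G^2}{\Lambda^2}\Big\rceil,\Big\lfloor\frac S2\Big\rfloor\Big\},\qquad h=\Big\lfloor\frac S{2r}\Big\rfloor,\qquad D=r\Big\lceil\frac{10^4\rho^2\Lambda^2}{L}\Big\rceil .
$$

The model has $n$ parameter blocks of dimension $D$. Each sequence has $r$ topics of $h$ tokens. By (2) and $\Lambda^2\le G^2\le S\Lambda^2$,

$$
\frac{G^2}{3\Lambda^2}\le r\le\frac{2G^2}{\Lambda^2},\qquad\vartheta:=\frac{rh}S\in\Big[\frac14,\frac12\Big],\qquad\frac Dr\asymp\frac{\rho^2\Lambda^2}L,\qquad D\ge3000\log(TK_\varepsilon). \tag{8}
$$

### B.1 The Objective

Fix three smooth functions:

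- $\Gamma$ is nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.
- $\varpi$ is nondecreasing, equal to the identity on $(-\infty,8]$ and constant on $[9,\infty)$.
- $\phi$ is odd, with $\phi'>0$ and $\phi(q)=\sqrt q$ for $q\ge1/4$.

For *keys* $u_1,\dots,u_n\in\{\pm1\}^D$ and $v\in(\mathbb R^D)^n$, define

$$
y_i=\frac1D\sum_{j=1}^Du_{ij}\tanh(\sqrt D\,v_{ij}),\qquad E_i=\sum_{l<i}\big(1-\Gamma(y_l-\tfrac14)\big)^2,\qquad W_i=(1-\Gamma(y_i))(1-\Gamma(E_i)),
$$

$$
F(v)=-\sum_{i=1}^n(2+y_i)\big(\Gamma(y_i)+W_i\big)+N\varpi\Big(\frac{\|v\|_2^2}{200N}\Big),\qquad q(v)=1+\frac{F(v)+2}{N}.
$$

The optimization error of our instance will be exactly $2\varepsilon\phi(q)^2$.

**Lemma B.1.**

1. The $W_i$ have disjoint supports, and their first and second derivatives have norm at most $C$.
2. We have $|q|\le C$, $\|\nabla q\|_2\le C/\sqrt N$ and $\|\nabla^2q\|_{\rm op}\le C/N$. Also $q(0)=1$, and $q$ takes the value $0$.
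3. If $|q(v)|\le2$, then $\|\nabla q(v)\|_2\ge1/(200N)$.

*Proof.* (1) The support of $W_i$ lies in the closed set $\{y_i\le1/2,\ E_i\le1/2\}$. On this set $E_l\ge1$ for all $l>i$, so these sets are disjoint.

Each $y_l$ depends only on $v_l$, and its gradient and Hessian have norm at most $1$. Hence $\|\nabla E_i\|_2^2\le CE_i$, and $\nabla^2E_i$ is block diagonal with bounded blocks. The derivative bounds follow.

(2) The terms $(2+y_i)\Gamma(y_i)$ depend on separate blocks. The last term of $F$ is constant outside a ball of radius $C\sqrt N$. Together with (1), this gives the bounds.

At $v=0$, only $W_1=1$ contributes, so $F(0)=-2$. At $v_i=2u_i/\sqrt D$, all $y_i$ exceed $0.96$ and $q<0$.

(3) Since $\Gamma(y_i)+W_i\le1$, the first term of $F$ is at least $-6N$. As $F\le N$, the last term equals $\|v\|_2^2/200$ near $v$.

Suppose first that some $y_i<3/4$, and take the first such $i$. Then $E_i=0$, so the $i$-th summand equals $2+y_i$ as a function of $y_i$. Earlier summands do not depend on $y_i$, and later ones are nondecreasing in it. With $s_j=\sqrt Du_{ij}v_{ij}$, it follows that

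$$
\sqrt D\,u_{ij}\frac{\partial F}{\partial v_{ij}}\le-\operatorname{sech}^2(s_j)+\frac{s_j}{100}.
$$

The right side is at most $-1/50$ whenever $s_j\le2$. At least $D/10$ indices satisfy $s_j\le2$, since otherwise $y_i>0.9\tanh2-0.1>3/4$. Hence $\|\nabla F\|_2\ge1/200$.

Now suppose that all $y_i\ge3/4$. Near $v$ we have $F=-\sum_i(2+y_i)+\|v\|_2^2/200$. The bound $F\ge-3N-2$ forces $\|v\|_2^2\ge400N$. Since $\langle\nabla y_i,v\rangle\le1$,

$$
\langle\nabla F,v\rangle\ge\|v\|_2^2/100-2N\ge\|v\|_2^2/200 .
$$

Again $\|\nabla F\|_2\ge1/200$. ∎

### B.2 The Topics

Put $a=\sqrt\varepsilon/4$ and $\nu=\varepsilon/\max\{\varepsilon,\delta,1/h\}$. Let $\operatorname{clip}_t$ denote projection onto $[-t,t]$.

**Lemma B.2.** There are an odd function $\psi$ on $\{\pm1\}^h$ and positive laws $Q_\pm$, with $Q_-(Y)=Q_+(-Y)$, such that the exponential family $P_t(Y)=2^{-h}e^{t\psi(Y)-\Phi(t)}$ has the following properties.

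1. $\Phi$ is even. For $|t|\le a$, we have $0\le\Phi''(t)\le h$ and $|\partial_t\log P_t(Y_l\mid Y_{<l})|\le4$.
2. $\bar\psi:=\mathbb E_{Q_+}\psi\in[cha,ha]$.
3. $D_{\rm KL}(Q_\pm\|P_{\pm a})\le h\delta$.
4. The function $\lambda=(Q_+-Q_-)/(Q_++Q_-)$ satisfies $|\lambda|\le\sqrt\nu$ everywhere.

*Proof.* *Case $\max\{\varepsilon,\delta\}\ge1/h$.* Take $\psi=\sum_lY_l$. Then $P_t$ is a product of signs with mean $\tanh t$, and (1) is immediate. Let $Q_\pm=\mathbb E\,P_{\pm a+\sqrt\delta X}$, where $X$ has density $e^{-|x|}/2$.

We have $\bar\psi=h\,\mathbb E[\tanh(a+\sqrt\delta X)-\tanh(\sqrt\delta X)]$, which gives (2) because $a,\delta\le1$. Property (3) follows from convexity, $\mathbb EX^2=2$ and $D_{\rm KL}(P_t\|P_{t'})\le h(t-t')^2/2$.

If $\delta\le\varepsilon$, then $\nu=1$ and (4) is trivial. Otherwise $|\log(Q_+/Q_-)|\le2a/\sqrt\delta$, so $|\lambda|\le a/\sqrt\delta\le\sqrt\nu$.

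*Case $\max\{\varepsilon,\delta\}<1/h$.* Take $\psi=\operatorname{clip}_{\sqrt h}(\sum_lY_l)$ and $Q_\pm=P_{\pm a}$. Then (3) is trivial, and $|\lambda|=|\tanh(a\psi)|\le\sqrt\nu$.

For $|t|\le a$ we have $|t\psi|\le1/4$, so $P_t\ge e^{-1/2}P_0$. The Paley–Zygmund inequality gives $\operatorname{Var}_{P_0}\psi\ge ch$. Thus $\Phi''(t)=\operatorname{Var}_{P_t}\psi\in[ch,h]$, and (2) follows from $\bar\psi=\Phi'(a)$.

The score in (1) equals $\mathbb E_{P_t}[\psi\mid Y_{\le l}]-\mathbb E_{P_t}[\psi\mid Y_{<l}]$. Its first term is $A(Y_1+\dots+Y_l)$, where

$$
A(y)=\frac{\mathbb E[\psi_ye^{t\psi_y}]}{\mathbb E[e^{t\psi_y}]},\qquad\psi_y=\operatorname{clip}_{\sqrt h}\big(y+\text{a sum of }h-l\text{ fair signs}\big).
$$

Almost everywhere, $A'$ is the tilted mean of $\partial_y\psi_y$ plus $t$ times the tilted covariance of $\psi_y$ and $\partial_y\psi_y$. Hence $|A'|\le1+a\sqrt h\le2$. The second term of the score is a convex combination of $A(Y_1+\dots+Y_{l-1}\pm1)$. The score is therefore at most $4$ in absolute value. ∎

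Split $\{1,\dots,D\}$ into $r$ equal groups. A *profile* consists of the following variables, drawn independently for each topic $\tau\le r$:

- an index $j_\tau$, uniform in the $\tau$-th group and independent of the rest;
- independent fair signs $\chi_{\tau1},\dots,\chi_{\tau n}$;
- a sign $\zeta_\tau$ with $\mathbb E[\zeta_\tau\mid\chi_\tau]=\operatorname{clip}_{1/2}\big(\sum_i\chi_{\tau i}/\lceil\sqrt n\rceil\big)$.

By symmetry and the Paley–Zygmund inequality, $\kappa:=\mathbb E[\zeta_\tau\chi_{\tau i}]=\frac1n\mathbb E[\zeta_\tau\sum_l\chi_{\tau l}]\asymp n^{-1/2}$.

**Lemma B.3.** If $Y\sim Q_{\zeta_\tau}$ given the profile, then for every outcome and every $i$,

$$
\big|\mathbb E[\chi_{\tau i}\mid Y,\chi_{\tau1},\dots,\chi_{\tau,i-1}]\big|\le2\sqrt{\nu/n}.
$$

*Proof.* Let $A_i=\mathbb E[\zeta_\tau\mid\chi_{\tau1},\dots,\chi_{\tau i}]$. Then $|A_i|\le1/2$ and $A_i=A_{i-1}+e_i\chi_{\tau i}$, where $e_i$ depends only on the earlier signs and $|e_i|\le n^{-1/2}$.

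Given the first $i$ signs, $Y$ has law $\frac12(Q_++Q_-)(1+\lambda A_i)$. By Bayes' rule, the conditional mean equals $\lambda(Y)e_i/(1+\lambda(Y)A_{i-1})$. Apply Lemma B.2(4). ∎

### B.3 The Data and the Model

All profile probabilities are rational. So there are arbitrarily large finite sets $\mathcal P$ with a *balanced table*: a map from $\mathcal P$ to profiles that sends the uniform law to exactly the law above. Fix such a table. Let $\mathcal V=\mathcal P\times\{\pm1\}\times\{\pm1\}$, and call the three fields of a token its *identifier*, *label* and *filler*.

**Data.** The identifier $\pi$ of the first token is uniform, and it selects a profile through the table. The last $rh$ positions form $r$ consecutive topics of length $h$. Given $\pi$, the label vectors of the topics are independent, with laws $Q_{\zeta_\tau}$. All other fields are independent and uniform.

**Model.** Let $b=2\varepsilon S/(Nr\bar\psi\kappa)$. Then $b\asymp\sqrt{\varepsilon/N}$, so $b\le a$ for large $N$. Using the profile of $\pi$, define

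$$
t_\tau(v)=\Gamma(q)\,b\sum_{i=1}^nW_i\,\chi_{\tau i}u_{ij_\tau}\tanh(\sqrt D\,v_{ij_\tau})+(1-\Gamma(q))\,a\zeta_\tau\ \in[-a,a].
$$

Averaging over profiles, put

$$
R(v)=\frac1S\sum_{\tau=1}^r\mathbb E\big[\Phi(t_\tau)-\Phi(a)-\bar\psi(\zeta_\tau t_\tau-a)\big].
$$

By Lemma B.2, $|R|\le\frac52\vartheta a^2\le\varepsilon/8$. Also $R=0$ wherever $q\le1/4$, and we read $R/q$ as $0$ there. Define the smooth functions

$$
z(v)=\phi(q)\sqrt{(2\varepsilon-R/q)/\vartheta},\qquad\Theta(z)=\operatorname{sign}(z)\sqrt{1-e^{-2z^2}} .
$$

The model predicts the three fields independently. Inside topic $\tau$, it predicts the label by $P_{t_\tau}(\cdot\mid\text{earlier labels of the topic})$, and it gives the filler $o$ probability $(1+o\,\Theta(z))/2$. All other predictions are uniform.

Finally, set $v=J^\top x/(\rho\ell)$. Here $J$ is an isometry from $\mathbb R^{nD}$ into the regular subspace, which is large enough by (8), and $\ell^2=C_1\varepsilon/(NL)$.

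**Lemma B.4.** For a large absolute constant $C_1$ and a small $c_2=c_2(\theta,c_E)$, this is an instance with

$$
f(x)-f^\star=2\varepsilon\,\phi(q(v))^2,\qquad\Delta=2\varepsilon .
$$

*Proof.* *The loss and (A5).* Let $f_0$ be the loss obtained with $t_\tau=a\zeta_\tau$ and $z=0$. By Lemma B.2(3), $f_0-H\le\delta$.

Relative to $f_0$, the labels contribute $R$. Each filler in a topic contributes $-\frac1{2S}\log(1-\Theta(z)^2)=z^2/S$. Thus $f=f_0+R+\vartheta z^2=f_0+2\varepsilon\phi(q)^2$. Lemma B.1(2) gives $f^\star=f_0$ and $\Delta=2\varepsilon$.

*(A1).* The Hessian of $2\varepsilon\phi(q)^2$ in $v$ has norm at most $C\varepsilon/N$. Assumption (A2) implies $\|x\|_2\le\rho\|x\|$. So the smoothness constant is at most $C\varepsilon/(N\ell^2)=CL/C_1\le L$.

*(A4).* Near any point, at most one gate $W_i$ is nonzero. Since $a\|\nabla q\|_2\le Cb$, every unit vector $w\in\mathbb R^{nD}$ satisfies, for this $i$,

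$$
|\langle w,\nabla t_\tau\rangle|\le b\sqrt D\,|w_{ij_\tau}|+Cb. \tag{9}
$$

Since $|\Phi'(t_\tau)-\bar\psi\zeta_\tau|\le2ha$, averaging (9) gives

$$
|\langle w,\nabla R\rangle|\le Cab\Big(1+D^{-1/2}\sum_j|w_{ij}|\Big)\le Cab .
$$

Hence $\|\nabla z\|_2\le C(\sqrt\varepsilon\|\nabla q\|_2+\|\nabla R\|_2/\sqrt\varepsilon)\le Cb$. Also $|z|\le C\sqrt\varepsilon\le1$, so the filler log-probabilities have gradients of norm at most $Cb$.

The indices $j_\tau$ are distinct. By (9) and Lemma B.2(1), the squared token gradient in $v$ is at most $Cb^2D$, and the sequence average in (A4) is at most $Cb^2D/r$. Passing to $x$ divides both by $\rho^2\ell^2$. Since $b^2/\ell^2\le CL/C_1$, (8) gives the bounds $G^2$ and $\Lambda^2$ for large $C_1$.

*(A3).* The set $\{f-f^\star\le2\Delta\}$ is $\{|q|\le2\}$. On it, Lemma B.1(3) and regularity give

$$
\|\nabla f\|_*\ge\frac{c\,c_E\,\varepsilon|\phi(q)|}{N\ell}\ge\frac{c\,c_E}{\sqrt{C_1c_2}}\,g_\varepsilon|\phi(q)| .
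$$

On the same set, $\mu(f-f^\star)^\theta\le4^\theta g_\varepsilon|\phi(q)|$. A small $c_2$ finishes the proof. ∎

The fillers were chosen so that they reveal nothing about the next key, as the following lemma shows. For $i\le N/8$, define the *level-$i$ formulas* for $t_\tau$ and $z$ by making these substitutions in all the definitions above:

$$
\Gamma(y_l)=0\ \ (l\ge i),\qquad W_l=0\ \ (l>i),\qquad\Gamma(q)=1 .
$$

**Lemma B.5.** The level-$i$ formulas are defined for all $v$. They depend on the keys and the profile only through $(u_l,\chi_{\tau l})_{l<i}$, the indices $j_\tau$, and the products

$$
Z_\tau=\chi_{\tau i}u_{ij_\tau}.
$$

If $y_l(v)<1/4$ for all $l\ge i$, they agree with the true model near $v$, and the error at $v$ exceeds $\varepsilon$.

*Proof.* After the substitutions, the gates still have disjoint supports, and they depend only on $u_1,\dots,u_{i-1}$. This proves the claim for $t_\tau$. Also $F\ge-3i$, so $q\ge5/8$, and $z=\sqrt{(2\varepsilon q-R)/\vartheta}$ is well defined.

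Since $\Phi$ is even and at most one gate is nonzero, $\Phi(t_\tau)$ does not depend on $u_i$. By the choice of $b$,

$$
\frac{\bar\psi}S\sum_\tau\mathbb E[\zeta_\tau t_\tau]=\frac{r\bar\psi\kappa b}{S}\sum_lW_ly_l=\frac{2\varepsilon}N\sum_lW_ly_l .
$$

So $u_i$ enters both $R$ and $2\varepsilon q$ only through the term $-2\varepsilon W_iy_i/N$. This term cancels in $z$.

If $y_l(v)<1/4$ for all $l\ge i$, the substitutions are identities near $v$. The error is then $2\varepsilon q\ge5\varepsilon/4$. ∎

### B.4 Proof of Theorem 2

Draw the keys uniformly. Independently, draw a balanced table by permuting $\mathcal P$ uniformly. It suffices to bound the average success probability by $1/5$. We may assume that the algorithm respects its budgets for every sequence of answers. We treat its output as the only query of one additional, free round, so there are at most $T+1$ queries.

*Step 1: independent profiles.* The corpus and the answers read at most $M+T$ entries of the table, and the functions $q$, $R$ and $z$ do not depend on the table. Keep these functions fixed and replace the entries by independent profiles. This changes the law of the experiment by at most $(M+T)^2/|\mathcal P|$ in total variation, by comparing sampling with and without replacement.

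The corpus has distinct first identifiers except with probability $M^2/|\mathcal P|$. Choose $\mathcal P$ so large that these two errors sum to at most $1/100$.

We may therefore give every $\pi\in\mathcal P$ an independent profile and its own label vectors $Y_\tau(\pi)$, and build the corpus from these labels. Let $\mathcal G_1$ be generated by the corpus, the algorithm's randomness, and all $Y_\tau(\pi)$ and $j_\tau(\pi)$. Let $\mathcal G_i$ contain in addition $u_l$ and all $\chi_{\tau l}(\pi)$ for $l<i$.

*Step 2: a simulated run.* Let $I=\lfloor N/8\rfloor$, and keep a counter $i$ that starts at $1$. In each round, do the following.

1. If some submitted query has $y_i\ge1/4$, say that block $i$ is *opened*, and increase the counter by one.
2. If the counter exceeds $I$, stop.
3. Otherwise, answer all queries of the round with the formulas of the current level.

Call the run *bad* if, for some $l$, a query submitted while the counter is below $l$ has $y_l\ge1/4$. Such queries are determined by $\mathcal G_l$, which is independent of $u_l$. For fixed $v$, Hoeffding's inequality gives $\mathbb P(y_l(v)\ge1/4)\le e^{-D/32}$. By (8),

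$$
\mathbb P(\text{bad})\le n(T+1)e^{-D/32}\le1/100 .
$$

If the run is not bad, Lemma B.5 shows that it agrees with the true run until it stops. The same lemma shows that success requires all $I$ blocks to be opened.

Each round opens at most one block. If $K\le cK_\varepsilon$, then $K+1<I$, and the success probability is at most $2/100$. It remains to treat $T\le cT_\varepsilon$.

*Step 3: the cost of one block.* Call a query *long* if its length exceeds $S/2$. Other queries reach no topic and return constant answers. Put

$$
m=\Big\lfloor\frac{Dn}{2^{13}r\nu}\Big\rfloor .
$$

Call block $i$ *cheap* if it is opened after at most $m$ long queries have been answered at level $i$. We claim that this has probability at most $1/16$.

Condition on $\mathcal G_i$. This determines whether the counter reaches $i$, and the history up to that moment. From then on, consider the run with the counter frozen at $i$. End it when the algorithm halts, or just before answering a round that would take the number of long queries at this level above $m$. Let $\mathcal A$ be the event that some query submitted in this run, including that last round, has $y_i\ge1/4$. If block $i$ is cheap, then $\mathcal A$ occurs.

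By Lemma B.5, the queries of this run are determined by $\mathcal G_i$ and by at most $m$ adaptively chosen vectors $(Z_\tau(\pi))_{\tau\le r}$. Given $\mathcal G_i$ and $u_i$, the signs $Z_\tau(\pi)$ are independent. By Lemma B.3, their means are at most $2\sqrt{\nu/n}$ in absolute value.

Let $\mathbb P_1$ be the joint law of $u_i$ and the observed signs. Let $\mathbb P_0$ be the corresponding law when all the signs are fair and independent of $u_i$. A sign with mean $t$ has relative entropy at most $t^2$ with respect to a fair sign, and a repeated identifier contributes nothing. The chain rule gives

$$
D_{\rm KL}(\mathbb P_1\|\mathbb P_0)\le4mr\nu/n\le D/2048 .
$$

Under $\mathbb P_0$, the queries are independent of $u_i$. Hence $\mathbb P_0(\mathcal A)\le(T+1)e^{-D/32}\le e^{-D/64}$. The data-processing inequality, applied to the indicator of $\mathcal A$, now gives

$$
\mathbb P_1(\mathcal A)\le\frac{D/2048+\log2}{D/64}\le\frac1{16},
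$$

because $D\ge3000$. This proves the claim.

*Step 4: the total cost.* By Markov's inequality, at least $I/2$ blocks are cheap with probability at most $1/8$. Outside this event, opening all $I$ blocks costs at least

$$
\frac I2\,(m+1)\,\frac S2\ \gtrsim\ \frac{N^2DS}{r\nu}\ \gtrsim\ K_\varepsilon\,\frac{\rho^2\Lambda^2S\max\{\varepsilon,\delta,1/h\}}{g_\varepsilon^2}\ \gtrsim\ T_\varepsilon
$$

tokens. Here the implied constants depend only on $\theta$ and $c_E$. We used (8), $N\asymp K_\varepsilon=L\varepsilon/g_\varepsilon^2$, and $\Lambda^2S/h\ge\Lambda^2r\ge G^2/3$.

If $T\le cT_\varepsilon$ with $c$ small, the success probability is therefore at most $\frac1{100}+\frac1{100}+\frac18<\frac15$. ∎
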